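# Greedy Local Search for Sparse Tensor PCA Always Stops in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lovig, Sheehan, Tsirkas and Zadik recently proposed greedy local-search methods for sparse tensor PCA, which optimize a regularized log-posterior over the binary or trinary cube. Their running-time bounds concern runs that are being pulled towards the signal. We ask what the other runs do: can a greedy method keep improving for superpolynomially many steps? We prove that it cannot. For every fixed tensor power, with high probability *every* improving path has polynomial length, whatever the initialization and the pivot rule. The bound does not depend on the signal strength, the sparsity or the regularizer, and a move may change any constant number of coordinates. The proof also gives polynomial smoothed complexity for local search on Boolean polynomials of any fixed degree, provided all top-degree coefficients are perturbed. To our knowledge, this was known only in degree two with single flips. The main tools are an exploration process whose union bound pays for rank rather than length, and a Plünnecke-type inequality for Hilbert functions.

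## 1. Introduction

A greedy method moves to a better neighboring state until there is none. In a statistical estimation problem it can therefore fail in two ways: it can stop at the wrong place, or it can take too long to stop. The first failure has been studied extensively, through spurious local maxima and bottlenecks. Much less is known about the second.

The second failure is a real possibility. For worst-case objectives, even quadratic ones, local search can take exponentially many steps [SY91]. For random objectives, it is not enough to divide the range of the objective by the smallest possible gain, since among exponentially many moves the smallest gain is typically exponentially small. In this work we rule out the second failure in sparse tensor PCA.

### 1.1. Sparse Tensor PCA: definition and literature

**Model.** Let $r\ge2$ and $\Omega=\{-1,0,1\}^n$. For a signal $\theta\in\Omega$ with $k\ge 1$ nonzero entries, one observes
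$$Y=\frac{\lambda}{k^{r/2}}\theta^{\otimes r}+W,$$
where $W$ has i.i.d. $\mathcal N(0,1)$ entries. Our results hold for each fixed $\theta$, so they cover both the binary and the Rademacher prior.

**Local methods.** Chen, Sheehan and Zadik [CSZ24] showed that low-temperature swap chains on $k$-sparse vectors need a much larger $\lambda$ than the best known efficient estimators. In response, Lovig, Sheehan, Tsirkas and Zadik [LSTZ25] enlarged the state space to $\{0,1\}^n$ or $\Omega$ and ran local search on
$$H_{\beta,\gamma}(\sigma)=\langle\sigma^{\otimes r},Y\rangle-\gamma\|\sigma\|_0^\beta .\tag{1.1}$$
With suitable parameters and initializations, their recovery guarantees come within polylogarithmic factors of the conjectured computational thresholds. Later work found the sharp low-degree threshold for the binary prior with $\sqrt n\ll k\ll n$ [FS26], and showed that averaged annealed Glauber dynamics reaches the algorithmic threshold of dense tensor PCA [DS26].

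**Runs that the signal does not guide.** The time bounds for greedy methods in [LSTZ25] rely on the signal. Either the accepted moves correct coordinates, or some correcting move has a large gain. Other runs arise naturally in that work. Its Algorithm 1 has no iteration cap, and its Remark 2.2 launches that algorithm from every 2-sparse seed, although most seeds are wrong. Its simulations use unregularized sign-flip greedy, which for $\lambda=0$ is the zero-temperature dynamics of the Ising $r$-spin glass. One can cut such runs off by hand, but this leaves a basic question about (1.1):

*How long can a greedy method keep climbing when it is not finding the signal?*

### 1.2. Main Contribution

**Every improving path is short.** Suppose that a move may change up to $\kappa$ coordinates. We prove that the longest improving path of $H_{\beta,\gamma}$ has length $n^{O(r^3+r\kappa)}$, in expectation and with high probability (Theorem 2.1). Thus, for constant $r$ and $\kappa$, a greedy method that misses the signal is trapped at a local maximum after polynomially many steps. The starting point and the *pivot rule*, which chooses among the improving moves, may depend arbitrarily on $Y$ and $\theta$.

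**There are no large plateaus.** The underlying fact concerns the landscape: a connected set on which the objective is almost constant has polynomial size (Theorem 2.5). This needs only independent top-degree coefficients with bounded densities. An adversary who has seen the noise may choose all the lower-order terms.

**Recovery under any pivot rule.** As an application, we show that every pivot rule boosts the warm start of [LSTZ25, Theorem 2.5] to exact recovery in polynomially many steps (Theorem 2.8). This needs no norm constraint, and it holds once $\lambda$ is a large constant times $\sqrt{k\log n}$.

### 1.3. Further Comparison with Previous Work

The closest results come from the smoothed analysis of local Max-Cut, which corresponds to $r=2$. For single flips, Etscheid and Röglin [ER17] proved a quasi-polynomial bound on every graph. Angel, Bubeck, Peres and Wei [ABPW17] proved a polynomial bound on the complete graph, and its exponent was improved to $7.83$ in [BCC21]. Chen, Guo, Vlatakis-Gkaragkounis, Yannakakis and Zhang [CGV+20] obtained $n^{O(\sqrt{\log n})}$ for general pairwise constraints, and raised the question of higher arity. For moves that change two coordinates, the best bound we know is quasi-polynomial, even on the complete graph [CGVY24]. We know of no earlier polynomial bound for dense objectives with $r\ge3$.

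Our exponent is large and we have not optimized it. For Max-Cut with single flips, the earlier bounds are much better. We also need every top-degree coefficient to be random. Some such assumption is necessary: for three-coordinate moves on suitable graphs, the smoothed running time can be superpolynomial [MS23].

We borrow the starting point of [ER17, ABPW17]. A long improving path contains a stretch on which the objective barely changes, and this is unlikely if the stretch imposes many independent linear conditions on the noise. A direct union bound over stretches costs a factor of about $n$ per step, so it needs the number of conditions to be proportional to the length. For tensors there is a further obstacle. The coordinates that stay frozen during the stretch induce a polynomial of degree $r-1$ in the moving coordinates, and this polynomial can absorb many of the conditions.

We proceed differently in two ways.

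1. We explore the plateau by a process that pays only when the rank grows, so the length of the stretch enters only through the cost of each payment. Reconstructing an object from a few revealed linear forms is similar in spirit to the argument of Moitra and O'Donnell for Pareto optima [MO12].
2. We find a scale at which the rank in degree $r$ exceeds the rank in degree $r-1$ by a constant factor. Here we use Petridis's proof of Plünnecke's inequality [Pet12], in a version for vector spaces of the kind studied by Lecouvey [Lec14].

### 1.4. Notation

Throughout, $n\ge2$, $r\ge2$, $1\le\kappa\le n$ and $\nu=n+1$. Logarithms are natural unless a base is shown.

The graph $\mathcal G_\kappa$ joins two distinct states of $\Omega$ when their Hamming distance is at most $\kappa$. Its degrees are at most $(2n+1)^\kappa\le\nu^{2\kappa}$. Adjacency and connectedness refer to this graph. An *improving path* of $H$ is a path in $\mathcal G_\kappa$ along which $H$ strictly increases, and its *length* is its number of states.

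We identify a polynomial $P$ with its vector of coefficients. In particular, $|P(\sigma)|\le\|P\|_1$ on $\Omega$. There are at most $\nu^d$ monomials of degree at most $d$.

## 2. Main Results

### 2.1. All sparsities, all tensor powers and all signal strengths

**Theorem 2.1.** *There is a universal constant $C$ with the following property. Fix any nonzero $\theta\in\Omega$, any $\lambda,\gamma\in\mathbb R$ and any $\beta>0$. The length $L$ of the longest improving path of $H_{\beta,\gamma}$ in $\mathcal G_\kappa$ satisfies*
$$\mathbb P\big(L>n^{C(r^3+r\kappa)}\big)\le 2n^{-4}\qquad\text{and}\qquad \mathbb E L\le n^{C(r^3+r\kappa)}.$$

**Remark 2.2** ("Which algorithms are covered"). An improving path inside a subset of $\Omega$ is also an improving path in $\Omega$. The theorem therefore covers greedy search on $\{0,1\}^n$ and on $\{-1,1\}^n$, norm-constrained search, and swap dynamics on $k$-sparse vectors ($\kappa=2$).

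It also covers randomized greedy. Away from a local maximum, a uniform proposal is accepted with probability at least $\nu^{-2\kappa}$. So the expected number of proposals before absorption is at most $\nu^{2\kappa}\,\mathbb EL$. Taking $\lambda=\gamma=0$, greedy search finds an exact local maximum of the Ising $r$-spin Hamiltonian in expected polynomial time. The random-threshold methods of [LSTZ25] are not monotone and are not covered.

**Remark 2.3** ("The exponent must be linear in $\kappa$"). The binary vectors with $\lfloor\kappa/2\rfloor$ ones are pairwise adjacent, and almost surely they have distinct values. Sorting them gives $L\ge\binom n{\lfloor\kappa/2\rfloor}$. Hence, for fixed $r$ and $2\le\kappa\le n^{0.99}$, we have $L=n^{\Theta(\kappa)}$ with high probability.

### 2.2. General noise and adversarial lower-order terms

**Definition 2.4.** Fix $\phi,M>0$ with $\phi M\ge1$, a vector $\theta\in\Omega$ and a function $\psi:\mathbb Z^2\to\mathbb R$. Put $U(\sigma)=(\|\sigma\|_0,\langle\sigma,\theta\rangle)$. Let
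$$F(x)=\sum_{|\alpha|=r}w_\alpha x^\alpha,$$
where the sum is over all monomials of degree $r$, and the $w_\alpha$ are independent with densities at most $\phi$. An objective is *admissible* if it has the form
$$H=F+P+\psi\circ U,\qquad \deg P\le r-1,\qquad \|F\|_1+\|P\|_1\le M .$$

The polynomial $P$ may depend on $F$. The function $\psi$ is deterministic, but it may be arbitrarily large. The map $U$ takes at most $(n+1)(2n+1)\le\nu^3$ values. We set
$$T=\nu^{25r^2},\qquad \Lambda=\phi M\,\nu^{80r^2+5\kappa}.$$

**Theorem 2.5** ("No large plateaus"). *Let $t\ge1$ and $\varepsilon=M\Lambda^{-7r}/t$. With probability at least $1-(nt)^{-4}$, the following holds for all admissible $H$ simultaneously. Every connected $X\subseteq\Omega$ with $\max_XH-\min_XH\le\varepsilon$ has fewer than $T$ states.*

**Theorem 2.6.** *Let $t\ge1$. With probability at least $1-(nt)^{-4}$, every improving path of every admissible objective has length at most $t\Lambda^{8r}$.*

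**Corollary 2.7.** *Let $H$ be a random multilinear polynomial of degree at most $r$ on $\{0,1\}^n$ or on $\{-1,1\}^n$, with $\|H\|_1\le M$. Suppose that its $\binom nr$ coefficients of degree $r$ are independent with densities at most $\phi$, where $\phi M\ge1$. Then its longest improving path in $\mathcal G_\kappa$ has expected length at most $(\phi M)^{8r}n^{O(r^3+r\kappa)}$.*

Here are three examples. In each, the weights lie in $[-1,1]$ and are independent with densities at most $\phi$.

- For Max-Cut on the complete graph, $\kappa$-flip search is smoothed polynomial for every fixed $\kappa$. So is swap search for graph bisection. For $\kappa=2$ this improves the quasi-polynomial dependence on $n$ in [CGVY24].
- The same holds for weighted Max-$r$-SAT with all clauses present. Each top-degree coefficient is a signed sum of its own $2^r$ clause weights.
- In a network coordination game on the complete graph with $q$ strategies per player, better-response dynamics takes $\mathrm{poly}(n,q,\phi)$ steps in expectation. To see this, encode strategies by $nq$ indicator variables, take $\kappa=2$, and put dummy random coefficients on the products of two distinct indicators of one player. The bound in [BKM20] is polynomial for constant $q$.

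### 2.3. Recovery under an arbitrary pivot rule

**Theorem 2.8.** *Fix $r\ge2$, and let $\kappa=1$ and $\beta=(r+1)/2$. There are constants $C_0,C_1$, depending only on $r$, such that for any nonzero $\theta\in\Omega$, any $\lambda\ge0$ and any $\gamma\ge C_0\sqrt{\log n}$, the following hold with probability $1-o(1)$.*

1. *From any state with $H_{\beta,\gamma}>0$, greedy search on $\Omega$ with any pivot rule stops within $n^{O(r^3)}$ steps. It stops at $\theta$, or at one of $\pm\theta$ if $r$ is even. For binary $\theta$, greedy search on $\{0,1\}^n$ stops at $\theta$ within the same bound.*
2. *If $\lambda\ge C_1\gamma\sqrt k$, then every $\sigma$ with $\|\sigma\|_0\le 3k/2$ and $\langle\sigma,\theta\rangle\ge k/8$ has $H_{\beta,\gamma}(\sigma)>0$.*

Theorem 2.5 of [LSTZ25] uses the same warm start and has a smaller iteration count. It concerns one pivot rule, confines the iterates to $\|\sigma\|_0\le3k/2$, and assumes that $\lambda$ is above the computational threshold. Its authors conjectured that the confinement is unnecessary. Theorem 2.8 confirms this for that warm start.

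## 3. Proof of Theorem 2.5

### 3.1. Notation

Let $v_d(x)$ be the vector of all monomials of degree at most $d$, evaluated at $x$. For a finite set $X\subset\mathbb R^n$, its *Hilbert function* is
$$h_d(X)=\dim\operatorname{span}\{v_d(x):x\in X\}.$$
Equivalently, $h_d(X)$ is the dimension of the space of functions on $X$ given by polynomials of degree at most $d$. It is translation invariant, and nondecreasing in both $d$ and $X$. The affine dimension of $X$ is $h_1(X)-1$.

For $X\subseteq\Omega$ we use the degree-$r$ closure (see, e.g., [NW15]),
$$\operatorname{cl}(X)=\{y\in\Omega: v_r(y)\in\operatorname{span}v_r(X)\}.$$
The values of a polynomial of degree at most $r$ on $X$ determine its values on $\operatorname{cl}(X)$. Finally, $\partial X$ denotes the set of states outside $X$ that are adjacent to $X$.

### 3.2. Proof of Theorem 2.5

We use three key lemmas, which are proved in Section 3.3. The first one replaces a large plateau by a plateau at a well-chosen scale.

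**Definition 3.1.** A function $H$ has a *$(j,f)$-critical plateau* if there are $E\in\mathbb R$ and a connected set $X^*\subseteq\Omega$ such that:

- **(A)** $|X^*|\le T$, $h_{r-1}(X^*)=f$, and $|H-E|\le2j\varepsilon$ on $X^*$.
- **(B)** Every connected $X\subseteq\Omega$ with $|X|=|X^*|$ on which $|H-E|\le2(j+1)\varepsilon$ satisfies $h_r(X)\ge(1+\frac1{6r})f$.

**Lemma 3.2** ("A large plateau yields a critical one"). *Suppose that $H:\Omega\to\mathbb R$ varies by at most $\varepsilon$ on a connected set of at least $T$ states. Then $H$ has a $(j,f)$-critical plateau for some integers $1\le j\le T$ and $f\ge25r$.*

The other two lemmas concern the following process, which is used only in the proof.

> **Algorithm 1: Plateau exploration**
>
> **Require:** a function $\widehat H:\Omega\to\mathbb R$, a start $\hat x\in\Omega$, a tolerance $\delta>0$, a target rank $g\ge1$.
>
> 1. If $|\widehat H(\hat x)|>\delta$, **fail**. Otherwise set $X\gets\{\hat x\}$.
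> 2. While $h_r(X)<g$:
>    - *Free step.* If some $y\in\partial X\cap\operatorname{cl}(X)$ has $|\widehat H(y)|\le\delta$, add the lexicographically first such $y$ to $X$.
>    - *Paid step.* Otherwise, draw $y$ uniformly from $\partial X\setminus\operatorname{cl}(X)$. If this set is empty or $|\widehat H(y)|>\delta$, **fail**. If not, add $y$ to $X$.
> 3. **Succeed.**

**Lemma 3.3** ("Exploration rarely succeeds"). *Let $\widehat H=Z+b$, where $b:\Omega\to\mathbb R$ is deterministic and $Z$ is a polynomial of degree at most $r$. Suppose that the coefficients of $Z$, one for each monomial of degree at most $r$, are independent with densities at most $\phi$. For any fixed $\hat x,\delta,g$, Algorithm 1 succeeds with probability at most $(2\phi\delta)^g$.*

We apply the algorithm to a surrogate objective in which the frozen coordinates and the lower-order terms are guessed at random. Sample the following independently of each other and of $F$:

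- a uniform state $\hat x\in\Omega$;
- a uniform value $\hat u\in U(\Omega)$;
- a polynomial $\widehat Q$ of degree at most $r-1$ with i.i.d. $\mathcal N(0,R^2)$ coefficients, where $R=4^rM$.

Define
$$\widehat H(y)=F(y)+\widehat Q(y)+\psi\big(\hat u+U(y)-U(\hat x)\big)-\psi(\hat u).\tag{3.1}$$
The *$(j,f)$-experiment* runs Algorithm 1 on $\widehat H$ from $\hat x$, with
$$\delta=(2j+1)\varepsilon,\qquad g=\Big\lceil\Big(1+\frac1{6r}\Big)f\Big\rceil .$$

**Lemma 3.4** ("A critical plateau can be found by guessing"). *Let $1\le j\le T$ and $f\ge1$. Fix a realization of $F$ for which some admissible objective has a $(j,f)$-critical plateau. Over the remaining randomness, the $(j,f)$-experiment succeeds with probability at least*
$$\left(\frac{\varepsilon}{M\nu^{53r^2+5\kappa}}\right)^{f}.$$

The power of $\varepsilon$ is $g$ in Lemma 3.3 and only $f$ in Lemma 3.4. This gap proves the theorem.

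*Proof of Theorem 2.5.* Let $\mathcal E_{j,f}$ be the event that some admissible objective has a $(j,f)$-critical plateau. It is a semialgebraic condition on the coefficients of $F$, so it is measurable.

Condition on $\hat x$ and $\hat u$. The polynomials $F$ and $\widehat Q$ involve disjoint sets of monomials, and the coefficients of $\widehat Q$ have densities at most $1/R\le\phi$. So Lemma 3.3 applies to (3.1). For $j\le T$ we have
$$2\phi\delta\le6T\phi\varepsilon\le z:=\nu^{26r^2}\phi\varepsilon\le\Lambda^{1-7r}/t\le\Lambda^{-6r}/t\le1 .$$
Hence the $(j,f)$-experiment succeeds with probability at most $z^{f+f/(6r)}$. Comparing with Lemma 3.4 gives
$$\mathbb P(\mathcal E_{j,f})\le\Big(\phi M\nu^{79r^2+5\kappa}z^{1/(6r)}\Big)^f\le\Big(\nu^{-r^2}t^{-1/(6r)}\Big)^f .$$
By Lemma 3.2, the conclusion of the theorem fails with probability at most
$$\sum_{j=1}^T\sum_{f\ge25r}\mathbb P(\mathcal E_{j,f})\le2T\nu^{-25r^3}t^{-4}\le2\nu^{-25r^2}t^{-4}\le(nt)^{-4}.\qquad\square$$

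### 3.3. Proofs of Key Lemmas

Lemma 3.2 rests on two auxiliary facts, which are proved in Section 3.4.

**Lemma 3.5** ("Two disjoint sets force growth in the next degree"). *For disjoint nonempty finite sets $X_1,X_2\subset\mathbb R^n$ and $d\ge1$,*
$$h_{d+1}(X_1\cup X_2)\ge2^{1/(2d+1)}\min\{h_d(X_1),h_d(X_2)\}.$$

**Lemma 3.6.** *A connected set of $N\ge4$ vertices in a graph is the union of two connected sets that share exactly one vertex and have at least $N/3$ vertices each.*

*Proof of Lemma 3.2.* Pass to a connected subset $X_0$ of the given set with $|X_0|=T$, and let $E$ be a value of $H$ on $X_0$. Put $\eta=1/(25r)$, so that $T^\eta=\nu^r$. For $j\ge1$, let $\mathcal P_j$ be the family of nonempty connected sets of size at most $T$ on which $|H-E|\le2j\varepsilon$. Define
$$\rho_j=\min_{X\in\mathcal P_j}\frac{h_{r-1}(X)}{|X|^\eta}.$$
Every $\mathcal P_j$ contains $X_0$, and $1\le h_{r-1}\le\nu^{r-1}$. Therefore
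$$T^{-\eta}\le\rho_j\le1/\nu\qquad\text{for all }j.$$

Some $j\le T$ satisfies $\rho_{j+1}\ge e^{-\eta}\rho_j$, since otherwise $\rho_{T+1}<e^{-\eta T}<T^{-\eta}$. Fix such a $j$. Let $X^*\in\mathcal P_j$ attain $\rho_j$, and put $N=|X^*|$ and $f=h_{r-1}(X^*)$. Then (A) holds.

Next we bound $f$ from below. We have $N^\eta=f/\rho_j\ge\nu\ge3$, so $N\ge3^{25r}$. A subset of $\Omega$ of affine dimension $a$ has at most $3^a$ points, because some $a$ coordinates determine each of its points. Hence $f\ge h_1(X^*)\ge25r$. In particular, $1\le\eta f$.

It remains to check (B). Let $X\in\mathcal P_{j+1}$ have size $N$, and split it into $X_1,X_2$ by Lemma 3.6. Both parts belong to $\mathcal P_{j+1}$, so
$$h_{r-1}(X_i)\ge\rho_{j+1}(N/3)^\eta\ge(3e)^{-\eta}f\ge(1-2.1\eta)f.$$
Delete the shared state from $X_2$. This makes the parts disjoint and lowers $h_{r-1}(X_2)$ by at most $1\le\eta f$. Lemma 3.5 with $d=r-1$ now gives
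$$h_r(X)\ge2^{1/(2r-1)}(1-3.1\eta)f\ge\Big(1+\frac1{3r}\Big)\Big(1-\frac{1}{8r}\Big)f\ge\Big(1+\frac1{6r}\Big)f.\qquad\square$$

*Proof of Lemma 3.3.* Generate the uniform draws from an independent random seed, and condition on the seed. Let $y_1=\hat x$, let $y_2,y_3,\dots$ be the states drawn in paid steps, and put $z_i=\widehat H(y_i)$.

A free step leaves $\operatorname{span}v_r(X)$ unchanged, and an accepted paid step raises its dimension by one. So, from the acceptance of $y_i$ until the next paid step, the vectors $v_r(y_1),\dots,v_r(y_i)$ form a basis of this span. If $v_r(y)=\sum_{l\le i} a_lv_r(y_l)$, then
$$\widehat H(y)=b(y)+\sum_{l\le i}a_l\big(z_l-b(y_l)\big).$$
Consequently, all free steps and the choice of $y_{i+1}$ are determined by $z_1,\dots,z_i$. The whole run can thus be simulated from the numbers $z_1,z_2,\dots$ alone.

Consider a sequence $\mathbf y=(y_1,\dots,y_g)$ whose vectors $v_r(y_i)$ are linearly independent. Let $A_{\mathbf y}$ be the set of $(z_1,\dots,z_g)\in[-\delta,\delta]^g$ for which the simulation produces $\mathbf y$. These are disjoint Borel sets. If the algorithm succeeds, then $(\widehat H(y_i))_{i\le g}\in A_{\mathbf y}$ for some such $\mathbf y$.

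For fixed $\mathbf y$, the matrix with rows $v_r(y_i)$ has integer entries and rank $g$. It therefore has a $g\times g$ submatrix whose determinant is at least $1$ in absolute value. Condition on the coefficients of $Z$ outside those $g$ columns and change variables. This shows that $(\widehat H(y_i))_{i\le g}$ has density at most $\phi^g$. The success probability is therefore at most
$$\phi^g\sum_{\mathbf y}\operatorname{vol}(A_{\mathbf y})\le(2\phi\delta)^g.\qquad\square$$

*Proof of Lemma 3.4.* Fix an admissible $H=F+P+\psi\circ U$, a pair $(E,X^*)$ as in Definition 3.1, and a state $x_0\in X^*$. Put $N=|X^*|$.

**Step 1. Guessing the moving coordinates.** Let $S$ be the set of coordinates that are not constant on $X^*$. List $X^*$ starting from $x_0$, so that each later state is adjacent to an earlier one. Each state makes at most $\kappa$ new coordinates nonconstant, and if it makes any, it raises the affine dimension. Hence $|S|\le\kappa h_1(X^*)\le\kappa f$.

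With probability at least $3^{-\kappa f}\nu^{-3}$, the state $\hat x$ agrees with $x_0$ on $S$ and $\hat u=U(x_0)$. Condition on any such $\hat x$ and $\hat u$. Define
$$\xi=x_0-\hat x,\qquad \widehat X=X^*-\xi,\qquad \mathcal F=\{y\in\Omega:y_i=\hat x_i\text{ for all }i\notin S\}.$$
The map $y\mapsto y+\xi$ sends $\mathcal F$ into $\Omega$ and preserves Hamming distances. The set $\widehat X$ is connected, contains $\hat x$, and lies in $\mathcal F$. Moreover $\operatorname{cl}(\widehat X)\subseteq\mathcal F$, because the polynomials $y_i-\hat x_i$ with $i\notin S$ vanish on $\widehat X$.

**Step 2. Guessing the lower-order terms.** Since $U$ is a sum over coordinates,
$$U(y+\xi)=\hat u+U(y)-U(\hat x)\qquad\text{for }y\in\mathcal F.$$
It follows that, for $y\in\mathcal F$,
$$\widehat H(y)-\big(H(y+\xi)-E\big)=\widehat Q(y)-Q(y),$$
where
$$Q(y)=F(y+\xi)-F(y)+P(y+\xi)+\psi(\hat u)-E .$$
The terms of degree $r$ cancel, so $\deg Q\le r-1$.

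We bound the size of $Q$. Since $\|\xi\|_\infty\le2$, translation by $\xi$ multiplies the $\ell_1$-norm of a polynomial of degree at most $r$ by at most $3^r$. Also,
$$|\psi(\hat u)-E|\le|F(x_0)+P(x_0)|+|H(x_0)-E|\le M+2T\varepsilon\le2M.$$
Hence $\|Q\|_2\le\|Q\|_1\le(3^r+3)M\le R$.

Let $e_1,\dots,e_f$ be an orthonormal basis of $\operatorname{span}v_{r-1}(\widehat X)$, and put $\varepsilon'=\varepsilon\nu^{1-r}\le R$. The variables $\langle\widehat Q,e_i\rangle$ are independent $\mathcal N(0,R^2)$, and their density exceeds $1/(20R)$ on $[-2R,2R]$. So, with probability at least $(\varepsilon'/(10R))^f$,
$$|\langle\widehat Q-Q,e_i\rangle|\le\varepsilon'\qquad\text{for all }i\le f.$$
Condition on any such $\widehat Q$. For $y\in\operatorname{cl}(\widehat X)$, the vector $v_{r-1}(y)$ lies in the span of the $e_i$. Thus $|\widehat Q(y)-Q(y)|\le\varepsilon'\sqrt f\,\|v_{r-1}(y)\|_2\le\varepsilon$. We conclude that
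$$\big|\widehat H(y)-(H(y+\xi)-E)\big|\le\varepsilon\qquad\text{for all }y\in\operatorname{cl}(\widehat X).\tag{3.2}$$
In particular, (A) gives $|\widehat H|\le\delta$ on $\widehat X$, so the algorithm does not fail in line 1.

**Step 3. Guessing the paid steps.** Call the run *faithful* as long as every paid step has drawn a state of $\widehat X$. Free steps do not enlarge the closure, so a faithful run has $X\subseteq\operatorname{cl}(\widehat X)$. By (3.2), the translate $X+\xi$ is then a connected subset of $\Omega$ on which $|H-E|\le\delta+\varepsilon=2(j+1)\varepsilon$.

If a faithful run reaches $|X|=N$, then (B) gives $h_r(X)\ge g$ and the algorithm succeeds. Hence $|X|<N$ whenever a faithful run begins a paid step.

At such a moment, the connected set $\widehat X$ meets $X$ and is not contained in $X$. So there is a state $y\in\widehat X\cap\partial X$. It satisfies $|\widehat H(y)|\le\delta$. No free step is available, so $y\notin\operatorname{cl}(X)$. The algorithm therefore draws $y$ with probability at least $1/|\partial X|\ge1/(T\nu^{2\kappa})$, in which case it accepts $y$ and the run stays faithful.

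Success requires $g-1\le2f$ paid steps. Combining the three steps, the success probability is at least
$$3^{-\kappa f}\,\nu^{-3}\Big(\frac{\varepsilon}{10\cdot4^rM\nu^{r-1}}\Big)^f\big(T\nu^{2\kappa}\big)^{-2f}\ge\Big(\frac{\varepsilon}{M\nu^{50r^2+3r+5+5\kappa}}\Big)^f,$$
where we used $\nu\ge3$. Since $3r+5\le3r^2$, the lemma follows. $\square$

### 3.4. Proofs of Auxiliary Lemmas

*Proof of Lemma 3.5.* Let $m=\min_ih_d(X_i)$. Choose $Z_i\subseteq X_i$ with $|Z_i|=h_d(Z_i)=m$, so that every function on $Z_i$ is given by a polynomial of degree at most $d$. Put $Z=Z_1\cup Z_2$.

We work in the algebra $\mathbb R^Z$ with pointwise multiplication. For subspaces $V,V'$, write $VV'$ for the span of all products of an element of $V$ with an element of $V'$. Let $A$ be the space of affine functions on $Z$. Then $\dim A^j=h_j(Z)$.

**Step 1. We have $A^{2d+1}=\mathbb R^Z$.** This is an elementary case of the subadditivity of regularity (cf. [Sid02]). By symmetry, it suffices to produce the indicator of a point $z\in Z_1$. Take $p$ of degree at most $d$ that equals $1$ at $z$ and vanishes on the rest of $Z_1$.

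We also need a polynomial $q$ of degree at most $d+1$ that vanishes on $Z_2$ but not at $z$. For each $y\in Z_2$, take $q_y$ of degree at most $d$ whose restriction to $Z_2$ is the indicator of $y$. If all the $q_y$ vanish at $z$, let $q=1-\sum_yq_y$. Otherwise, choose $y$ with $q_y(z)\ne0$ and let $q=aq_y$, where $a$ is affine and $a(y)=0\ne a(z)$. In both cases, $pq$ restricts to a nonzero multiple of the indicator of $z$.

**Step 2. Choosing a subspace of least growth.** The two restriction maps $A^d\to\mathbb R^{Z_i}$ are onto, so both kernels have codimension $m$. Two subspaces of equal dimension have a common complement. Hence there is a subspace $B\subseteq A^d$ of dimension $m$ on which both restriction maps are injective.

Choose a nonzero subspace $V\subseteq B$ that minimizes
$$K=\frac{\dim(AV)}{\dim V}.$$
Then $\dim(AV')\ge K\dim V'$ for every subspace $V'\subseteq B$. In particular,
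$$h_{d+1}(X_1\cup X_2)\ge\dim A^{d+1}\ge\dim(AB)\ge Km.\tag{3.3}$$

**Step 3. Petridis's argument.** We claim that every subspace $D\subseteq\mathbb R^Z$ satisfies
$$\dim(DAV)\le K\dim(DV).\tag{3.4}$$
Let $c_1,\dots,c_s$ be a basis of $D$. Put $D_0=\{0\}$, $D_i=\operatorname{span}(c_1,\dots,c_i)$ and
$$V_i=\{u\in V:c_iu\in D_{i-1}V\}.$$
Multiplication by $c_i$ maps $V$ onto $D_iV/D_{i-1}V$, with kernel $V_i$. It also maps $AV$ onto $D_iAV/D_{i-1}AV$, and the kernel of this map contains $AV_i$. Therefore
$$\dim\frac{D_iAV}{D_{i-1}AV}\le\dim(AV)-\dim(AV_i)\le K(\dim V-\dim V_i)=K\dim\frac{D_iV}{D_{i-1}V}.$$
Summing over $i$ proves (3.4).

**Step 4. Conclusion.** Apply (3.4) with $D=A^j$ for $j=0,\dots,2d$, where $A^0$ is the space of constants. This gives $\dim(A^{2d+1}V)\le K^{2d+1}\dim V$.

Let $Z'$ be the set of points at which some element of $V$ is nonzero. By Step 1, $A^{2d+1}V$ consists of all functions supported on $Z'$. Since $V$ restricts injectively to each $Z_i$, we have $|Z'\cap Z_i|\ge\dim V$. Hence $K^{2d+1}\ge2$, and (3.3) completes the proof. $\square$

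*Proof of Lemma 3.6.* Take a rooted spanning tree, and let $v$ be a deepest vertex whose subtree has at least $N/3$ vertices. The subtree of each child of $v$ has fewer than $N/3$ vertices. Starting from $\{v\}$, add these subtrees one at a time until the size first reaches $N/3$. The resulting set is connected and has fewer than $2N/3$ vertices. Its complement together with $v$ is also connected, and has more than $N/3$ vertices. $\square$

## 4. Proofs of Theorem 2.6, Theorem 2.1 and Corollary 2.7

*Proof of Theorem 2.6.* Work on the event of Theorem 2.5, and let $H$ be admissible. We have $|F+P|\le M$ on $\Omega$, and $U$ takes at most $\nu^3$ values. So the values of $H$ lie in at most $\nu^3$ intervals of length $2M$. These can be covered by at most
$$\nu^3\lceil2M/\varepsilon\rceil\le3\nu^3t\Lambda^{7r}$$
intervals of length $\varepsilon$.

Along an improving path, the states whose values lie in one such interval are distinct and consecutive. They form a connected set, so there are fewer than $T$ of them. The path therefore has length at most $3\nu^3Tt\Lambda^{7r}\le t\Lambda^{8r}$. $\square$

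*Proof of Theorem 2.1.* Write $H_{\beta,\gamma}=F+\psi\circ U$, with
$$F(x)=\langle x^{\otimes r},W\rangle,\qquad\psi(m,\ell)=\lambda k^{-r/2}\ell^r-\gamma|m|^\beta .$$
The coefficients of $F$ are sums over disjoint nonempty sets of entries of $W$. They are therefore independent Gaussians of variance at least one, and we may take $\phi=1$.

Take $M=\nu^{2r}$. The objective is admissible unless some entry of $W$ exceeds $\nu^r$ in absolute value. That event has probability at most
$$2n^re^{-\nu^{2r}/2}\le3^{-n}n^{-4}.$$
Theorem 2.6 with $t=1$ now gives $\mathbb P(L>\Lambda^{8r})\le2n^{-4}$. Since $L\le3^n$ always, integrating over $t$ gives
$$\mathbb EL\le\Lambda^{8r}\Big(1+\int_1^\infty(nt)^{-4}\,dt\Big)+n^{-4}\le2\Lambda^{8r}.$$
Finally, $\Lambda^{8r}\le\nu^{648r^3+40r\kappa}$. $\square$

*Proof of Corollary 2.7.* On the given Boolean cube, each non-multilinear monomial $x^\alpha$ of degree $r$ agrees with a monomial $x^{\alpha'}$ of smaller degree. For each such $\alpha$, add $w_\alpha(x^\alpha-x^{\alpha'})$ to $H$, where the $w_\alpha$ are new independent variables, uniform on $[0,1/\phi]$.

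This does not change $H$ on the cube. The new polynomial, viewed on $\Omega$, is admissible with $\psi=0$ and with $M$ replaced by $3\nu^rM$. Apply Theorem 2.6 and integrate over $t$. $\square$

## 5. Proof of Theorem 2.8

Theorem 2.1 shows that the search stops in time, so it remains to locate the local maxima of positive value. We average over the moves that correct one coordinate, an idea adapted from [CSZ24] and [LSTZ25, Section 6].

Write $H=H_{\beta,\gamma}$, $F(\sigma)=\langle\sigma^{\otimes r},W\rangle$ and $\mu=\lambda k^{-r/2}$. Given $\sigma\in\Omega$ and $\tau\in\{\theta,-\theta\}$, let $\Delta=\{i:\sigma_i\ne\tau_i\}$. Let $\sigma^{(i)}$ be $\sigma$ with its $i$-th entry replaced by $\tau_i$.

**Lemma 5.1** ("The noise is small on average over correcting moves"). *There is a constant $a=a(r)$ such that the following holds with probability $1-o(1)$, where $\Gamma=a\sqrt{\log n}$. For every $\sigma$ with $m=\|\sigma\|_0\ge1$ and both choices of $\tau$,*
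$$|F(\sigma)|\le\Gamma m^\beta\qquad\text{and}\qquad\Big|\sum_{i\in\Delta}\big(F(\sigma^{(i)})-F(\sigma)\big)\Big|\le|\Delta|\,\Gamma m^{\beta-1}.$$

*Proof.* Suppose that for each $s\ge1$ we have a family of at most $(2n)^s$ centered Gaussians. With probability at least $1-\sum_{s\ge1}2(2n)^sn^{-8s}=1-o(1)$, every member of every family is at most $4\sqrt{s\log n}$ times its standard deviation in absolute value.

For the first bound take $s=m$, and note that $\operatorname{Var}F(\sigma)=m^r$.

For the second, fix $\tau$ and take $s=|\Delta|$. There are at most $(2n)^s$ states at Hamming distance $s$ from $\tau$. The tensor $(\sigma^{(i)})^{\otimes r}-\sigma^{\otimes r}$ has entries bounded by $2$. It is supported on at most $r(m+1)^{r-1}$ tuples, all of which contain $i$. Each tuple occurs for at most $r$ values of $i$. By Cauchy–Schwarz, the sum in the lemma has variance at most $4r^2s(2m)^{r-1}$, which gives the bound. $\square$

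*Proof of Theorem 2.8.* Work on the events of Theorem 2.1 and Lemma 5.1. Choose $C_0$ so that $\gamma>3(2^r+1)\Gamma$.

Suppose that $H(\sigma)>0$. Then $m=\|\sigma\|_0\ge1$ and
$$\mu\langle\sigma,\theta\rangle^r\ge(\gamma-\Gamma)m^\beta>0.\tag{5.1}$$
So we can choose $\tau\in\{\theta,-\theta\}$ with $\tau^{\otimes r}=\theta^{\otimes r}$ and $\ell:=\langle\sigma,\tau\rangle\in[1,m]$. Assume that $\sigma\ne\tau$. For each $i\in\Delta$, we bound the change in the deterministic part $H-F$ under the move from $\sigma$ to $\sigma^{(i)}$.

**Case 1: $\tau_i=0$.** The overlap is unchanged and the support shrinks. The change is $\gamma(m^\beta-(m-1)^\beta)\ge\gamma m^{\beta-1}$.

**Case 2: $\tau_i\ne0$.** The overlap grows by at least one, and the support grows by at most one. Put $x=1+1/m\le1+1/\ell$. By (5.1), the change is at least
$$(\gamma-\Gamma)m^\beta(x^r-1)-\gamma m^\beta(x^\beta-1)\ge\Big(\frac\gamma3-2^r\Gamma\Big)m^{\beta-1}.$$
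Here we used $x^r-x^\beta\ge\sqrt x-1\ge1/(3m)$ and $x^r-1\le2^r/m$.

In both cases the change exceeds $\Gamma m^{\beta-1}$. Lemma 5.1 then gives
$$\sum_{i\in\Delta}\big(H(\sigma^{(i)})-H(\sigma)\big)>0,$$
so $\sigma$ is not a local maximum. If $\sigma$ and $\theta$ are binary, then $\tau=\theta$ and every $\sigma^{(i)}$ is binary, so the same conclusion holds on $\{0,1\}^n$.

A greedy search that starts at a positive value stays at positive values. It can therefore stop only at $\theta$, or at $-\theta$ when $r$ is even. Theorem 2.1 bounds its number of steps. This proves (1).

For (2), any such $\sigma$ satisfies
$$H(\sigma)\ge8^{-r}\lambda k^{r/2}-2\gamma(3k/2)^{(r+1)/2}.$$
This is positive when $\lambda\ge C_1\gamma\sqrt k$ and $C_1$ is large enough. $\square$

## References

[ABPW17] O. Angel, S. Bubeck, Y. Peres and F. Wei. Local max-cut in smoothed polynomial time. *STOC*, 2017.

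[BCC21] A. Bibak, C. Carlson and K. Chandrasekaran. Improving the smoothed complexity of FLIP for max cut problems. *ACM Trans. Algorithms*, 2021.

[BKM20] S. Boodaghians, R. Kulkarni and R. Mehta. Smoothed efficient algorithms and reductions for network coordination games. *ITCS*, 2020.

[CGV+20] X. Chen, C. Guo, E.-V. Vlatakis-Gkaragkounis, M. Yannakakis and X. Zhang. Smoothed complexity of local Max-Cut and binary Max-CSP. *STOC*, 2020.

[CGVY24] X. Chen, C. Guo, E.-V. Vlatakis-Gkaragkounis and M. Yannakakis. Smoothed complexity of SWAP in local graph partitioning. *SODA*, 2024.

[CSZ24] Z. Chen, C. Sheehan and I. Zadik. On the low-temperature MCMC threshold: the cases of sparse tensor PCA, sparse regression, and a geometric rule. Preprint, 2024.

[DS26] A. Das and T. Schramm. Averaged annealed Markov chains achieve the algorithmic threshold for tensor PCA, Part I: Glauber dynamics. arXiv:2610.16705, 2026.

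[ER17] M. Etscheid and H. Röglin. Smoothed analysis of local search for the maximum-cut problem. *ACM Trans. Algorithms*, 2017.

[FS26] D. Fu and Y. Sohn. Low-degree estimation thresholds in planted hypergraphs and tensor PCA. arXiv:2605.30113, 2026.

[Lec14] C. Lecouvey. Plünnecke and Kneser type theorems for dimension estimates. *Combinatorica*, 2014.

[LSTZ25] M. Lovig, C. Sheehan, K. Tsirkas and I. Zadik. Almost-optimal local-search methods for sparse tensor PCA. arXiv:2506.09959, 2025.

[MO12] A. Moitra and R. O'Donnell. Pareto optimal solutions for smoothed analysts. *SIAM J. Comput.*, 2012.

[MS23] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. Preprint, 2023.

[NW15] Z. Nie and A. Y. Wang. Hilbert functions and the finite degree Zariski closure in finite field combinatorial geometry. *J. Combin. Theory Ser. A*, 2015.

[Pet12] G. Petridis. New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica*, 2012.

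[Sid02] J. Sidman. On the Castelnuovo–Mumford regularity of products of ideal sheaves. *Adv. Geom.*, 2002.

[SY91] A. A. Schäffer and M. Yannakakis. Simple local search problems that are hard to solve. *SIAM J. Comput.*, 1991.
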